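# Distributed Taylor Methods with Optimal Global Convergence and the Round Complexity of Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Newton methods reach accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ communication rounds. We determine when this rate can be beaten on regularized logistic regression, allowing arbitrary messages, randomness and local computation. For a fixed dimension $p$ and a network of diameter $d_{\mathcal G}$, the number of bits necessary and sufficient for $kd_{\mathcal G}$ rounds is $\Theta((\log(1/\epsilon))^{\gamma_k})$, where $\gamma_k=1/(1-(p/(p+1))^k)$. The upper bound holds for all strongly convex analytic objectives and is attained by a globally convergent distributed Taylor method (DTM). With messages as short as those of first-order methods, the optimal number of rounds is therefore $\Theta(\log\log\log(1/\epsilon))$. In high dimension the conclusion is reversed: every algorithm that sends polynomially many bits in $p$ needs $\Omega(\log\log(1/\epsilon))$ rounds. Both lower bounds follow from one entropy inequality.

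## 1 Introduction

Consider $n$ nodes of a peer-to-peer network that cooperate to solve
$$\min_{x\in\mathbb R^p}\ f(x)\triangleq\sum_{i=1}^n f_i(x),\tag{1}$$
where only node $i$ knows $f_i$. The standard example is regularized logistic regression,
$$f_i(x)=\frac1{|\mathcal D_i|}\sum_{a\in\mathcal D_i}\ln\big(1+e^{-a^{\mathsf T}x}\big)+\frac\lambda2\|x\|^2 .\tag{2}$$
Here $\lambda>0$, and $\mathcal D_i$ is a finite multiset of feature vectors with $\|a\|\le1$, each multiplied by its label. Throughout, $\epsilon$ is the target accuracy and $T=\ln(1/\epsilon)$.

Zhang, You and Başar (2022) showed that (1) can be solved at a global quadratic rate. Their method DAN floods gradients and Hessians $O(\log T)$ times. Their variant DAN-LA sends only $O(p)$ numbers per message and remains superlinear, without an explicit rate. Compressed Hessians were developed further by Islamov et al. (2021), Alimisis et al. (2021) and Safaryan et al. (2022). These works leave a basic question open. Given a communication budget, how few rounds are possible, and is the quadratic rate the limit?

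Existing lower bounds do not answer it. Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) require a number of bits linear in $T$, however many rounds are used. Vempala et al. (2020) and Ghadiri et al. (2024) study the bit complexity of regression and linear programming, and Assadi et al. (2019) trade rounds against the number of constraints of a linear program. The $\Omega(\log T)$ bound of Arjevani et al. (2019) concerns second-order oracles and specially built functions. Arjevani and Shamir (2015) bound the number of rounds under a span assumption on the messages. They remove that assumption for one round and pose its removal for several rounds as an open problem.

Two difficulties arise for (2). A message can encode anything about a data set, so oracle arguments do not apply. Also, the loss is analytic, so a hard instance cannot hide independent perturbations in different places. Its values on a small ball determine it everywhere.

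We prove the results in Table 1. To our knowledge, they are the first tight tradeoffs between rounds and bits for high-accuracy logistic regression. They include multi-round lower bounds without structural assumptions, of the kind requested by Arjevani and Shamir (2015), for the dependence on $\epsilon$.

**Table 1.** Dependence on $T=\ln(1/\epsilon)$ on a fixed network. The dimension is fixed except in the last row.

| Result | Rounds | Communication | Type |
|---|---|---|---|
| Tsitsiklis and Luo (1987) | any | $\Omega(T)$ bits | lower bound |
| Alimisis et al. (2021) | $O(T)$ | $O(T)$ bits | upper bound |
| DAN (Zhang et al., 2022) | $O(\log T)$ | $O(\log T)$ real numbers | upper bound |
| Theorems 1 and 2 | $kd_{\mathcal G}$ | $\Theta(T^{\gamma_k})$ bits | tight |
| Corollary 1 | $\Theta(\log\log T)$ | $O(T)$ bits | tight |
| Theorem 3, $\ln^2p\le T\le p$ | $\Theta(\log T/\log m)$ | $p^m$ bits | tight |

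The algorithm floods quantized Taylor polynomials. It uses a very high degree while the accuracy is low and lowers the degree as the accuracy grows. Polynomial summaries of data were used in a single pass by Huggins et al. (2017), and Taylor models of fixed degree underlie tensor methods (Nesterov, 2021). The gain here comes from the degree schedule.

The main contribution is the converse. We resample the minimizer many times from the sender's point of view, and show that a message can serve all these candidates only if it describes the sender's gradient at all of them. The resampling is inspired by multilinear estimates for the $k$-plane transform (Drury, 1984; Christ, 1984) and by the copy construction of Zhang and Yeung (1998).

Section 2 defines the model, and Section 3 presents DTM. Section 4 proves the entropy inequality. Sections 5 and 6 apply it in fixed and in high dimension, and Section 7 concludes. Two lemmas on analytic functions are proved in the appendix.

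**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal B_r$ is the closed real ball of radius $r$ about $0$, and $e_l$ is the $l$-th unit vector. For a multi-index $\alpha$, we write $x^\alpha=\prod_l x_l^{\alpha_l}$ and $|\alpha|=\sum_l\alpha_l$. Differential entropy $h$ and mutual information $I$ are in nats. The constant $C$ may change from line to line. We put
$$\beta=\frac p{p+1},\qquad \gamma_k=\frac1{1-\beta^k}\in(1,p+1].$$

## 2 Problem Formulation

The network $\mathcal G$ is a known connected undirected graph with $n\ge2$ nodes and diameter $d_{\mathcal G}$. In each round, every node sends a bit string to each neighbor. The lengths are fixed in advance and may depend on the link and the round. The contents are arbitrary measurable functions of the sender's objective, the messages it has received, and shared randomness.

An algorithm has *cost* $S$ if all lengths add up to $S$. It is *$\epsilon$-accurate* on a class of problems if, on every problem of the class, each node outputs a point within $\epsilon$ of the minimizer $x^\star$ with probability at least $2/3$.

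The upper bounds use the following assumption, with known constants.

**Assumption 1.**
(a) $f$ is $\mu$-strongly convex and $x^\star\in\mathcal B_R$.
(b) Each $\nabla f_i$ extends holomorphically, with norm at most $M$, to the complex ball of radius $\rho\le1$ about every point of $\mathcal B_R$.

Problem (2) satisfies Assumption 1 with $\mu=n\lambda$, $R=1/\lambda$, $\rho=1$ and $M=2+\lambda$, because $|1+e^\zeta|\ge1$ when $|\operatorname{Im}\zeta|\le1$. None of these constants depends on $p$.

The lower bounds are proved for (2), with no limit on the sizes of the data sets. They therefore hold for every larger class as well.

## 3 The Distributed Taylor Method

### 3.1 One Iteration

**Algorithm 1.** One iteration of DTM at node $i$.

*Input:* a common finite set of centers $\mathcal C\subset\mathcal B_R$, levels $1\le s\le s'$, and a degree $D\ge1$. Let $\delta=\mu\rho e^{-s'}/(2n)$ and $N_D=\binom{p+D}{D}$.

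1. For each $c\in\mathcal C$, compute the Taylor polynomial of degree $D$ of $v\mapsto\nabla f_i(c+\rho v)$ at $v=0$.
2. Round every entry of every coefficient to the nearest multiple of $\delta/(N_D\sqrt p)$. Call the result $P_{i,c}$.
3. Deliver these polynomials to all nodes along shortest paths, in $d_{\mathcal G}$ rounds.
4. Minimize $\|\sum_uP_{u,c}(v)\|$ over $c\in\mathcal C$ and $\|v\|\le e^{-s}$ with $c+\rho v\in\mathcal B_R$, using a common rule for ties.

*Output:* $x'=c+\rho v$.

**Lemma 1.** Let Assumption 1 hold and put $C_0=\max\{1,\ln(8nM/(\mu\rho))\}$. Suppose that $x^\star$ is within $\rho e^{-s}$ of $\mathcal C$ and that $(D+1)s\ge s'+C_0$. Then all nodes return the same point, and $\|x'-x^\star\|\le\rho e^{-s'}$. The cost is at most
$$C\,|\mathcal C|\,p\,N_D\,\big(s'+D\ln(p+1)\big),$$
where $C$ depends only on $n,\mu,\rho,M$.

*Proof.* Let $\|v\|\le e^{-s}$. Cauchy's estimate on the complex line through $v$ bounds the truncation error by $2Me^{-s(D+1)}\le\delta/2$. Rounding adds at most $\delta/2$. Hence $\sum_uP_{u,c}(v)$ is within $n\delta$ of $\nabla f(c+\rho v)$.

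Since $x^\star$ is a candidate in Line 4, we get $\|\nabla f(x')\|\le2n\delta$. Strong convexity gives $\|x'-x^\star\|\le2n\delta/\mu=\rho e^{-s'}$.

Cauchy's estimate on the polydisc of radius $p^{-1/2}$ bounds the coefficients by $Mp^{D/2}$. As $N_D\le(p+1)^D$, each rounded entry takes $O(s'+D\ln(p+1))$ bits. ∎

### 3.2 The Degree Schedule

**Theorem 1.** Let Assumption 1 hold. For every $k\ge1$ and $T>1$, there is a deterministic $\epsilon$-accurate algorithm with $kd_{\mathcal G}$ rounds and cost at most $CT^{\gamma_k}$. The constant $C$ does not depend on $k$ or $T$.

*Proof.* Let $U=T^{\gamma_k}$ and
$$\hat s_j=2^{j-k}U^{1-\beta^j},\qquad s_j=\max\{1,\hat s_j\},\qquad 0\le j\le k .$$
Then $1=s_0\le s_1\le\dots\le s_k=T$. Start with a $(\rho/e)$-net $\mathcal C$ of $\mathcal B_R$, whose size is a constant.

Skip iteration $j$ if $s_j=1$. Otherwise run Algorithm 1 with $s=s_{j-1}$, $s'=s_j$ and $D=\lceil(s_j+C_0)/s_{j-1}\rceil$, and replace $\mathcal C$ by $\{x'\}$. By Lemma 1, the last output is within $\rho e^{-T}\le\epsilon$ of $x^\star$.

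Since $(p+1)\beta^j=p\beta^{j-1}$, iteration $j$ costs at most
$$C\,\frac{s_j^{\,p+1}}{s_{j-1}^{\,p}}\le C\,\frac{\hat s_j^{\,p+1}}{\hat s_{j-1}^{\,p}}=C\,2^{p}\,2^{j-k}\,U.\tag{3}$$
Summing over $j$ proves the claim. ∎

**Remark 1 (Global convergence).** The first iteration models the gradients on all of $\mathcal B_R$. DTM therefore needs no stepsize, line search or damped phase. The radius $R$ affects only the constant in the cost.

## 4 An Entropy Inequality for One Exchange

Fix an algorithm that is $\epsilon$-accurate on (2), with $t$ rounds and cost at most $S$, where $S\ge1$. Let $k=\lfloor t/d_{\mathcal G}\rfloor$, $\mu=n\lambda$ and $T\ge12$.

### 4.1 Reduction to Two Nodes

We use a standard simulation along a diameter (cf. Das Sarma et al., 2012). Let nodes 1 and 2 be at distance $d_{\mathcal G}$, and give every other node the data set $\{0\}$. For a fixed random seed, the other nodes can be simulated from the messages sent by nodes 1 and 2.

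What node 1 sends in round $\ell$ is determined by its input and by what node 2 sent in rounds up to $\ell-d_{\mathcal G}$. Its output is determined by its input and by what node 2 sent in rounds up to $t-d_{\mathcal G}+1\le kd_{\mathcal G}$. The same holds with the roles exchanged.

Grouping the rounds in blocks of $d_{\mathcal G}$ gives a two-party protocol with $k$ simultaneous exchanges and at most $S$ bits. Let $\Pi_j$ be its transcript after $j$ exchanges.

### 4.2 Random Instances

Write $\ln(1+e^{-z})=\psi(z)-z/2$, where $\psi(z)=\ln(2\cosh(z/2))$ is even and $0\le\psi''\le1/4$. Fix $r\le1/16$ and let
$$\sigma=\min\{1/(4p),\ \mu r/(8\sqrt p)\}.$$

Node $i\in\{1,2\}$ receives $X_i=(w_i,b_i)$. The four vectors are independent, $b_i$ is uniform on $[-\sigma,\sigma]^p$, and $w_1,w_2$ are uniform on a box to be chosen later. The node forms a weighted data set with

- mass $1/(4p)\mp b_{i,l}$ on $\pm e_l$, for $l=1,\dots,p$;
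- mass $\omega_a(w_i)/2\ge0$ on each of $\pm a$, for $a$ in a finite list of vectors in $\mathcal B_1$, where $\sum_a\omega_a\le1/2$;
- the remaining mass on $0$.

Then $\nabla f=G_{w_1}+G_{w_2}+b_1+b_2$, where
$$G_w(x)=\frac\mu2x+\frac1{2p}\sum_l\psi'(x_l)e_l+\sum_a\omega_a(w)\,\psi'(a^{\mathsf T}x)\,a .$$
Before running the algorithm, each node rounds its masses to rational numbers. This yields a multiset as in (2), and a fine enough rounding moves the minimizer by at most $\epsilon$.

A family $g_w$ of smooth gradient fields on $\mathcal B_r$, affine in $w$, is called a *model* if $g_w(0)=0$ and
$$\|g_w-G_w\|\le\frac{\mu\epsilon}2,\qquad \frac\mu2I\preceq\nabla g_{w_1}+\nabla g_{w_2}\preceq(2\mu+1)I\quad\text{on }\mathcal B_r.\tag{4}$$
Since $\|b_1+b_2\|\le\mu r/4$, the equation
$$g_{w_1}(\xi)+g_{w_2}(\xi)+b_1+b_2=0$$
has a unique solution $\xi\in\mathcal B_r$. By (4), it is within $\epsilon$ of the minimizer of the weighted problem. We fix a random seed for which node 2 outputs a point within $3\epsilon$ of $\xi$ with probability at least $2/3$ over $(X_1,X_2)$.

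Define the knowledge of node $i$ by $K^{(i)}(\Pi)=-h(\xi\mid X_i,\Pi)$, and let $K_j=\max_iK^{(i)}(\Pi_j)$. Then
$$K_0\le p\ln\frac{2\mu+1}{2\sigma},\qquad 0\le K_j\le K_0+S,\qquad K_k\ge\frac{pT}2 .\tag{5}$$
The first bound holds because, given $X_2$ and $w_1$, the density of $\xi$ is at most $((2\mu+1)/(2\sigma))^p$, and symmetrically. The second holds because $\mathcal B_r$ has volume at most 1 and $\Pi_j$ has at most $2^S$ values. For the third, conditioning on whether node 2 succeeds gives
$$h(\xi\mid X_2,\Pi_k)\le\ln2+\tfrac23\,p\ln(6\epsilon)\le-pT/2 .$$

### 4.3 The Key Inequality

**Lemma 2.** Let $\Pi$ be a function of $(X_1,X_2)$ with at most $2^S$ values, given which $X_1$ and $X_2$ are independent. Let $\Delta:\mathcal B_r^N\to[0,\infty)$ be bounded and measurable. Suppose that, whenever $\Delta(x_1,\dots,x_N)>0$, the vector $(g_{w_1}(x_1),\dots,g_{w_1}(x_N))$ has a density bounded by $1/\Delta(x_1,\dots,x_N)$.

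Given $(X_1,\Pi)$, draw $\xi_1,\dots,\xi_N$ independently from the conditional law of $\xi$. Then
$$K^{(2)}(\Pi)\le\frac SN-\frac1N\,\mathbb E\ln\Delta(\xi_1,\dots,\xi_N)+pC_\mu,\qquad C_\mu=\ln\frac{2(2\mu+1)^2}\mu .\tag{6}$$

*Proof.* All densities below are bounded and have bounded support, so their entropies are finite.

**Step 1: the law of the solution and the gradient.** Condition on $\Pi$, and let $\nu_i(w,b)$ be the density of $X_i$. Let $\zeta=g_{w_1}(\xi)+b_1$, and define
$$F_1(x,y)=\int\nu_1(w,\,y-g_w(x))\,dw,\qquad F_2(x,y)=\int\nu_2(w,\,-y-g_w(x))\,dw .$$
For fixed $w_1,w_2$, the map
$$(\xi,\zeta)\mapsto(b_1,b_2)=(\zeta-g_{w_1}(\xi),\,-\zeta-g_{w_2}(\xi))$$
is injective, with absolute Jacobian $\det(\nabla g_{w_1}+\nabla g_{w_2})$. By conditional independence and (4), the density $\nu$ of $(\xi,\zeta)$ satisfies $\nu\ge(\mu/2)^pF_1F_2$.

Now also condition on $X_2$, and change variables from $b_1$ to $\xi$. The density of $\xi$, at its realized value, is at most $(2\mu+1)^pF_1(\xi,\zeta)$. Conditioning on $X_1$ instead gives the bound $(2\mu+1)^pF_2(\xi,\zeta)$. Taking logarithms and expectations,
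$$\mathbb E\ln\nu(\xi,\zeta)\ge K^{(1)}(\Pi)+K^{(2)}(\Pi)-pC_\mu .\tag{7}$$

**Step 2: resampling.** Let $\zeta_j=g_{w_1}(\xi_j)+b_1$. Each triple $(\Pi,\xi_j,\zeta_j)$ has the law of $(\Pi,\xi,\zeta)$.

Let $\mathbb P$ be the law of $(\Pi,X_1,\xi_1,\dots,\xi_N)$. Let $\mathbb Q$ be the product of the law of $\Pi$, the law of $X_1$, and Lebesgue measure on $\mathcal B_r^N$. Then
$$\mathbb E\ln\frac{d\mathbb P}{d\mathbb Q}=I(X_1;\Pi)+NK^{(1)}(\Pi)\le S+NK^{(1)}(\Pi).$$

Put $Z=\Delta(\xi_1,\dots,\xi_N)\prod_j\nu(\xi_j,\zeta_j)$. Under $\mathbb Q$, for fixed $\Pi$ and $\xi_1,\dots,\xi_N$, the vector $(\zeta_j)_j$ has density at most $1/\Delta$. Hence $\int Z\,d\mathbb Q\le1$. Jensen's inequality gives $\mathbb E\ln Z\le\mathbb E\ln(d\mathbb P/d\mathbb Q)$, and so
$$\mathbb E\ln\Delta+N\,\mathbb E\ln\nu(\xi,\zeta)\le S+NK^{(1)}(\Pi).$$
Substituting (7) and cancelling $NK^{(1)}(\Pi)$ proves (6). ∎

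We apply Lemma 2 with $\Pi$ equal to $\Pi_{j-1}$ followed by the $j$-th message of node 1. Each value of $\Pi$ corresponds to a product set of inputs, which gives the conditional independence. A node's own message tells it nothing new, so
$$K^{(1)}(\Pi)=K^{(1)}(\Pi_{j-1}),\qquad K^{(2)}(\Pi)=K^{(2)}(\Pi_j).\tag{8}$$
The two nodes play symmetric roles. A lower bound on $\mathbb E\ln\Delta$ in terms of $K^{(1)}(\Pi)$ thus bounds $K_j$ in terms of $K_{j-1}$.

## 5 Optimality of DTM in Fixed Dimension

**Theorem 2.** Fix $p$, $\lambda$ and $\mathcal G$. There is $c>0$ with the following property. If $T\ge12$ and an algorithm is $\epsilon$-accurate on (2) with $t\ge d_{\mathcal G}$ rounds, then its cost is at least $cT^{\gamma_k}$, where $k=\lfloor t/d_{\mathcal G}\rfloor$.

*Proof.* Constants in this proof depend only on $p$ and $\mu$. Let $r=\min\{1/16,1/(2\Lambda_p)\}$, with $\Lambda_p$ from Lemma 3 in the appendix.

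**Step 1: stable interpolation by data.** Fix an integer $D\ge2p$. Let $u_0=r^2/(2p)$. Let $\mathcal Z\subset\mathcal B_r$ consist of the $D^p$ points with positive coordinates whose squares lie in $\{u_0(1+i/D):0\le i<D\}$.

For $z\in\mathcal Z$ and $1\le l\le p$, put
$$P_{z,l}(x)=\frac{x_l^2-z_l^2}{2z_l}\prod_{l'=1}^pL_{z_{l'}^2}(x_{l'}^2)^2,$$
where $L_u$ is the Lagrange polynomial of the node $u$ in this one-dimensional grid. The gradient of $P_{z,l}$ is $e_l$ at $z$ and vanishes on the rest of $\mathcal Z$. The polynomial is even and has degree at most $4pD$. Its coefficients have $\ell_1$-norm at most $e^{CD}$, because those of the $i$-th Lagrange polynomial have $\ell_1$-norm at most $(2D/u_0)^{D-1}/(i!\,(D-1-i)!)$.

Apply Lemma 3 to the nonconstant monomials of $P_{z,l}$, with $J=C'D$ for an integer $C'\ge4p$. Call the resulting feature set $\mathcal A_D$, so that $|\mathcal A_D|=(J+1)^p$. Let $\Psi(x)$ be the matrix with columns $\psi'(a^{\mathsf T}x)a$ for $a\in\mathcal A_D$. We obtain vectors $\theta_{z,l}$ with
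$$\|\theta_{z,l}\|\le e^{CD}\Lambda_p^J,\qquad\|\Psi(x)\theta_{z,l}-\nabla P_{z,l}(x)\|\le e^{CD}2^{-J}\quad\text{on }\mathcal B_r,$$
where $C$ does not depend on $C'$. Choose the constant $C'$ so that the last bound is at most $1/(2pD^p)$.

Let $\Psi_{\mathcal Z}$ stack the matrices $\Psi(z)$ for $z\in\mathcal Z$. Its product with the matrix of columns $\theta_{z,l}$ is within $1/2$ of the identity. Hence $\Psi_{\mathcal Z}$ has a right inverse $W$ with $\|W\|\le e^{CD}$.

**Step 2: the instance.** For each integer $D\in[2p,2p+S]$ and each $a\in\mathcal A_D$, let $w$ have a separate coordinate, uniform on $[0,\eta_D]$, where $\eta_D=2^{-D-1}/|\mathcal A_D|$. Use that coordinate as the mass $\omega_a(w)$. The total mass is at most $1/2$, and $g_w=G_w$ is a model.

Fix such a $D$ and let $N=\lfloor D^p/(2p)\rfloor\ge D^p/(4p)$. Given points $x_1,\dots,x_N$, let $\Psi_*$ stack $\Psi(x_1),\dots,\Psi(x_N)$. By the Cauchy–Binet formula, some $pN\times pN$ minor of $\Psi_*$ has modulus at least $2^{-|\mathcal A_D|/2}\det(\Psi_*\Psi_*^{\mathsf T})^{1/2}$. Conditioning on all coordinates of $w$ outside that minor shows that Lemma 2 applies with
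$$\Delta=\eta_D^{\,pN}\,2^{-|\mathcal A_D|/2}\det(\Psi_*\Psi_*^{\mathsf T})^{1/2}.\tag{9}$$

**Step 3: the determinant.** Let $Q_j$ be the orthogonal projector onto the common kernel of $\Psi(\xi_1),\dots,\Psi(\xi_{j-1})$. Block Gram–Schmidt orthogonalization gives
$$\det(\Psi_*\Psi_*^{\mathsf T})=\prod_{j=1}^N\varphi_j(\xi_j),\qquad\varphi_j(x)=\det\big(\Psi(x)Q_j\Psi(x)^{\mathsf T}\big).$$
The function $\psi'(\zeta)=\frac12\tanh(\zeta/2)$ has modulus at most 1 for $|\zeta|\le1$. So $\varphi_j$ is holomorphic near the closed complex unit ball and is bounded there by $|\mathcal A_D|^p$.

We next show that $\varphi_j$ is not too small at some point of $\mathcal Z$. The subspace $V=\{y:Q_jWy=Wy\}$ has codimension at most $pN\le D^p/2$. For $y\in V$ and any vector $u$,
$$\langle u,y\rangle=\langle Q_j\Psi_{\mathcal Z}^{\mathsf T}u,\,Wy\rangle\le\|Q_j\Psi_{\mathcal Z}^{\mathsf T}u\|\,\|W\|\,\|y\| .$$
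Therefore $\Psi_{\mathcal Z}Q_j\Psi_{\mathcal Z}^{\mathsf T}\succeq\|W\|^{-2}Q_V$, where $Q_V$ is the orthogonal projector onto $V$.

The trace of $I-Q_V$ is at most $D^p/2$. So one of the $D^p$ diagonal $p\times p$ blocks of $Q_V$ is at least $I/2$. At the corresponding $z\in\mathcal Z$ we have $\varphi_j(z)\ge e^{-CD}$.

Condition on $X_1,\Pi,\xi_1,\dots,\xi_{j-1}$ and apply Lemma 4 of the appendix to $\varphi_j/|\mathcal A_D|^p$ with $L=CD$. Averaging gives
$$\mathbb E\ln\varphi_j(\xi_j)\ge-CD\,(K^{(1)}(\Pi)+1).$$
Since $\ln(1/\eta_D)\le CD$ and $|\mathcal A_D|\le CN$, (9) yields
$$\mathbb E\ln\Delta\ge-CND\,(K^{(1)}(\Pi)+1).$$

**Step 4: the recursion.** Put $\kappa_j=K_j+1$. By (6) and (8), for every integer $D\in[2p,2p+S]$,
$$\kappa_j\le C\Big(\frac S{D^p}+D\,\kappa_{j-1}\Big).\tag{10}$$
Take $D=\max\{2p,\lceil(S/\kappa_{j-1})^{1/(p+1)}\rceil\}$. By (5), $\kappa_0\le C$ and $\kappa_{j-1}\le CS$. Hence (10) gives
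$$\kappa_j\le CS^{1-\beta}\kappa_{j-1}^{\,\beta}.$$
The constants do not accumulate, because $\sum_{j\ge0}\beta^j=p+1$. Iterating, we obtain $\kappa_k\le CS^{1-\beta^k}$.

Finally, $\kappa_k\ge T/2$ by (5). Since $\gamma_k\le p+1$, it follows that $S\ge cT^{\gamma_k}$. ∎

A number stored to the precision of the answer takes $\Theta(T)$ bits. The next result therefore covers messages with any fixed number of entries, such as the $O(p)$ entries of first-order methods and of DAN-LA.

**Corollary 1.** Fix $p$, $\lambda$, $\mathcal G$ and $b>0$, and allow $bT$ bits per link and round. As $\epsilon\to0$, the least number of rounds of an algorithm that is $\epsilon$-accurate on (2) is
$$(1+o(1))\,\frac{d_{\mathcal G}}{\ln(1+1/p)}\,\ln\ln\ln\frac1\epsilon .$$
DTM attains this with total cost $O(T)$, for every class that satisfies Assumption 1.

*Proof.* For the upper bound, take $k=\lceil\ln\ln T/\ln(1/\beta)\rceil$. Then $\beta^k\le1/\ln T$, so $T^{\gamma_k}=O(T)$. By (3), all but the last $O(1)$ iterations respect the bandwidth. Each remaining iteration can be spread over $O(1)$ rounds.

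For the lower bound, we may assume $d_{\mathcal G}\le t\le(\ln\ln T)^2$. The cost is at most $CtT$. Since $\gamma_k-1\ge\beta^k$, Theorem 2 gives $\beta^k\ln T\le\ln(Ct)$. Hence $k\ln(1/\beta)\ge(1-o(1))\ln\ln T$. ∎

**Remark 2 (The exponents).** For $k=1$ the cost is $\Theta(T^{p+1})$, the order of the $\epsilon$-entropy of analytic functions (Kolmogorov and Tikhomirov, 1959). Theorems 1 and 2 show how interaction lowers it. For $p=1$ the exponents are $2,4/3,8/7,\dots$. The same sequence governs finding a maximum with few rounds of comparisons (cf. Valiant, 1975).

**Remark 3 (The role of the dimension).** The constants above depend on $p$. Corollary 1 improves on the $O(\log T)$ iterations of DAN only when $\ln T$ is large compared with $p$. It describes the limit $\epsilon\to0$ and does not predict a speedup at machine precision. The next section treats the opposite regime.

## 6 Optimality of the Newton Round Count in High Dimension

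**Theorem 3.** Fix $\lambda$, $\mathcal G$ and an integer $m\ge5$. Let $p$ be sufficiently large and $\ln^2p\le T\le p$. Let $t^\star$ be the least number of rounds of an algorithm that is $\epsilon$-accurate on (2) and has cost at most $p^m$. Then
$$\frac{\ln T}{2\ln(8m+2)}-C\ \le\ \frac{t^\star}{d_{\mathcal G}}\ \le\ \frac{\ln T}{\ln(m-3)}+C,$$
where $C$ does not depend on $p$ or $T$.

*Proof.* Constants in this proof depend only on $m$, $n$ and $\lambda$.

**Step 1: the upper bound.** We have $\mu I\preceq\nabla^2f\preceq(\mu+n/4)I$. So $O(1)$ projected gradient steps, with local gradients rounded to a small constant error, reach a point of $\mathcal B_R$ within $e^{-C_0}$ of $x^\star$. They cost $O(p\ln p)$ bits.

Starting from $s=C_0$, repeat Algorithm 1 with one center, $D=m-3$ and $s'=\min\{(m-3)s,T\}$. Lemma 1 applies because $s\ge C_0$. There are $\ln T/\ln(m-3)+O(1)$ iterations. Each costs $O(p^{m-1})$ bits, so the total is at most $p^m$.

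**Step 2: the instance.** Let $r=e^{-\sqrt T}$ and $J=\lceil\sqrt T\rceil$, so that $r^J\le\epsilon$. Let
$$\mathcal E=\{2\alpha:1\le|\alpha|\le2m+1\},\qquad|\mathcal E|\le(p+1)^{2m+1}.$$
Each monomial $x^\alpha$ with $\alpha\in\mathcal E$ involves at most $2m+1$ coordinates and has degree at most $4m+2\le J$. Apply Lemma 3 in $2m+1$ coordinates that include these. This gives features $a$ and coefficients $\theta^\alpha_a$. Put $\Lambda=\Lambda_{2m+1}$ and
$$\eta=\frac{\min\{1,\mu\}}{4(4m+2)^2|\mathcal E|\Lambda^J}.$$
Since $\ln p\le\sqrt T$, we have $\ln(1/\eta)\le C\sqrt T$.

Let $w$ be uniform on $[0,\eta]^{\mathcal E}$. Give the feature $a$ of the monomial $\alpha$ the mass $\eta|\theta_a^\alpha|+w_\alpha\theta_a^\alpha\ge0$. These masses sum to at most $1/2$. Define
$$g_w(x)=G_0(x)+\sum_{\alpha\in\mathcal E}w_\alpha\nabla x^\alpha .$$
By Lemma 3, $\|g_w-G_w\|\le2\eta|\mathcal E|\Lambda^Jr^J\le\mu\epsilon/2$ on $\mathcal B_r$. The Jacobian of the polynomial part has norm at most $\eta|\mathcal E|(4m+2)^2\le\mu/4$. Hence $g_w$ is a model.

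**Step 3: a nonzero minor.** Let $N=\binom{p+m}m$. Consider the $pN\times|\mathcal E|$ matrix whose column $\alpha$ lists $\nabla x^\alpha$ at the points $x_1,\dots,x_N$.

This matrix has full row rank for some choice of points. To see this, write $x^{\circ2}=(x_1^2,\dots,x_p^2)$ for the coordinatewise square of a vector. Choose points with positive coordinates whose squares are unisolvent for polynomials of degree at most $m$, with Lagrange polynomials $L_j$. The polynomial
$$\big((e_l^{\mathsf T}x)^2-(e_l^{\mathsf T}x_j)^2\big)\,L_j(x^{\circ2})^2$$
is a constant plus a combination of the monomials in $\mathcal E$. Its gradient is a nonzero multiple of $e_l$ at $x_j$ and vanishes at the other points.

So some $pN\times pN$ minor $\Phi$ is a nonzero polynomial with integer coefficients. It is homogeneous, of some degree $\delta_l$, in the $l$-th coordinates of the points, and $\sum_l\delta_l\le(4m+1)pN$. The set $\mathcal E$ is invariant under permutations of the coordinates. Hence every rearrangement of $(\delta_l)$ also comes from a nonzero minor. For each such minor, Lemma 2 applies with $\Delta=\eta^{pN}|\Phi|$.

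**Step 4: the determinant.** Let $H_l$ be minus the entropy of the $l$-th coordinate of $\xi$, given $X_1$, $\Pi$ and the earlier coordinates. By the chain rule, $\sum_lH_l=K^{(1)}(\Pi)$.

If $s$ is a random variable in $[-1/2,1/2]$ and $s_0\in\mathbb C$, then Jensen's inequality gives
$$\tfrac12\,\mathbb E\ln\frac1{|s-s_0|}\le-h(s)+\ln\int_{-1/2}^{1/2}|u-s_0|^{-1/2}du\le-h(s)+\tfrac32 .\tag{11}$$

Order the $pN$ scalar variables of $(\xi_1,\dots,\xi_N)$ first by point and then by coordinate. Factor $\Phi$ as a polynomial in the last variable, and apply (11) to each linear factor, conditionally on $X_1$, $\Pi$ and the earlier variables. Repeat with the leading coefficient, which is a nonzero polynomial in the earlier variables.

The process ends with a nonzero integer. The degrees met along the way are the exponents of one monomial of $\Phi$. Since the points are conditionally independent,
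$$\mathbb E\ln|\Phi|\ge-\sum_l\delta_l(2H_l+3).$$
Averaging over the rearrangements of $(\delta_l)$ shows that some minor satisfies
$$\mathbb E\ln|\Phi|\ge-(4m+1)\,pN\,\big(2K^{(1)}(\Pi)/p+3\big).$$

**Step 5: the recursion.** Put $\tau_j=K_j/p$ and $S=p^m$. For large $p$ we have $S\le pN$. By (6) and (8),
$$\tau_j\le(8m+2)\,\tau_{j-1}+C\sqrt T .$$
By (5), $\tau_0\le C\sqrt T$ and $\tau_k\ge T/2$. Hence $T/2\le C(8m+2)^k\sqrt T$, which is the lower bound. ∎

**Remark 4 (Comparison with DAN and with least squares).** The two leading terms in Theorem 3 differ by at most an absolute factor. In this regime, higher derivatives, sketches, coresets and local training can improve the $O(\log T)$ iteration count of DAN by only a constant factor, as long as the communication is polynomial in $p$. The bound comes from the loss and not from ill-conditioning, since the condition number is at most $1+1/(4\lambda)$. Ridge regression, in contrast, is solved by a single exchange of the normal equations.

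## 7 Conclusion

We have found the round complexity of distributed logistic regression in two regimes, for arbitrary algorithms. In fixed dimension, $kd_{\mathcal G}$ rounds cost $\Theta((\log(1/\epsilon))^{\gamma_k})$ bits, and messages of first-order size need a triply logarithmic number of rounds. In high dimension with polynomial communication, the doubly logarithmic count of Newton's method is optimal.

Our hard instances use very large data sets, or equivalently polynomially many weighted samples. The dependence on the sample size remains open, as does a single sharp formula that joins the two regimes.

## Appendix: Technical Lemmas

The first lemma is a quantitative form of the classical approximation of polynomials by ridge functions (cf. Mhaskar, 1996).

**Lemma 3.** For every $q\ge1$ there is $\Lambda_q\ge1$ with the following property. Let $J\ge2$ and $\mathcal A=q^{-1/2}\{0,1/J,\dots,1\}^q$. For every monomial $x^\alpha$ on $\mathbb R^q$ of even degree $2\le|\alpha|\le J$, there is $\theta\in\mathbb R^{\mathcal A}$ with $\|\theta\|_1\le\Lambda_q^J$ and
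$$\Big\|\sum_{a\in\mathcal A}\theta_a\psi'(a^{\mathsf T}x)\,a-\nabla x^\alpha\Big\|\le2\Lambda_q^J\|x\|^J\qquad\text{for }\|x\|\le1/2 .$$

*Proof.* Write $\psi(z)=\sum_jc_jz^j$. The odd coefficients vanish. For $j\ge1$, the product formula for $\cosh$ gives
$$|c_{2j}|=j^{-1}\pi^{-2j}\sum_{i\ge1}(2i-1)^{-2j}.$$
Hence $|jc_j|\le1$ for all $j$, and $|c_j|\ge5^{-j}$ for even $j\ge2$.

Let $L_a$ be the tensor Lagrange polynomial of $a\in\mathcal A$. The coefficients of its $i$-th univariate factor type have $\ell_1$-norm at most $(2J\sqrt q)^J/(i!\,(J-i)!)\le(4e\sqrt q)^J$. Let $\theta_a$ be the coefficient of $x^\alpha$ in $L_a$, multiplied by $\alpha!/(|\alpha|!\,c_{|\alpha|})$. Then
$$\|\theta\|_1\le(J+1)^q\,5^J(4e\sqrt q)^{qJ}\le\Lambda_q^J$$
for a suitable $\Lambda_q$.

For $|\alpha'|\le J$ we have $x^{\alpha'}=\sum_aa^{\alpha'}L_a(x)$. So $\sum_a\theta_aa^{\alpha'}$ equals $\alpha!/(|\alpha|!\,c_{|\alpha|})$ if $\alpha'=\alpha$, and vanishes otherwise. The Taylor polynomial of degree $J$ of $\sum_a\theta_a\psi(a^{\mathsf T}x)$ is therefore exactly $x^\alpha$. The gradient of the remainder has norm at most $\|\theta\|_1\sum_{j>J}\|x\|^{j-1}$. ∎

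The second lemma is an entropy form of Cartan's estimate. See Brudnyi (1999) for general inequalities of this type.

**Lemma 4.** Let $r\le1/16$ and $L\ge1$. Let $\varphi$ be holomorphic near the closed unit ball of $\mathbb C^p$, with $|\varphi|\le1$ on that ball and $|\varphi(z)|\ge e^{-L}$ for some $z\in\mathcal B_r$. Then every random vector $\xi\in\mathcal B_r$ with finite entropy satisfies
$$\mathbb E\ln|\varphi(\xi)|\ge-4L\,(C-h(\xi)),$$
where $C$ depends only on $p$.

*Proof.* For a real unit vector $v$, consider $u(\zeta)=\varphi(z+\zeta v)$ on $|\zeta|\le1/2$. Let $\zeta_1,\dots,\zeta_\ell$ be its zeros in $|\zeta|<1/4$. Jensen's formula gives $\ell\le L/\ln2\le2L$.

Divide $u$ by the Blaschke product of these zeros for the disc $|\zeta|<1/4$. The quotient has no zeros there, has modulus at most 1, and has modulus at least $e^{-L}$ at 0. By Harnack's inequality, its modulus is at least $e^{-3L}$ for $|\zeta|\le1/8$. The $i$-th Blaschke factor has modulus at least $|\zeta-\zeta_i|$.

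For $0\le s\le1/8$ we have $|s-\zeta_i|\le1$, and therefore
$$|u(s)|^{-1/(4L)}\le e\prod_{i=1}^\ell|s-\zeta_i|^{-1/(2\ell)}\le\frac e\ell\sum_{i=1}^\ell|s-\zeta_i|^{-1/2}.$$
If $\ell=0$, the bound is simply $e$. In both cases the integral over $s\in[0,1/8]$ is at most an absolute constant.

Polar coordinates about $z$ now give $\int_{\mathcal B_r}|\varphi|^{-1/(4L)}dx\le e^C$. By Jensen's inequality, $\mathbb E\ln|\varphi(\xi)|^{-1/(4L)}\le C-h(\xi)$. ∎
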